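\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\fa}{\mathfrak a}

\title{\Large\bf Jensen's inequality and regularity of stationary harmonic maps into spaces with lower bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a complete Alexandrov space of finite dimension $n$, with curvature at least $-1$, whose unit balls have volume at least $V>0$. Consider a Sobolev map $u$ from an open subset of $\R^m$, $m\ge2$, to $M$, which is critical for inner variations of the energy and satisfies the differential Jensen inequality
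\[\Delta(f\circ u)\ge\alpha|\nabla u|^2\]
for all $\alpha\in\R$ and all Lipschitz, geodesically $\alpha$-convex $f:M\to\R$. We prove that $u$ is H\"older continuous outside a closed set of zero $(m-2)$-dimensional measure, with an exponent and an $\e$-regularity threshold depending only on $m$, $n$ and $V$. This extends the theorem of Evans and Bethuel to singular targets with no upper curvature bound. If $M$ has non-negative curvature and Euclidean volume growth, there are no singular points. The main step is a harmonic approximation inequality in which stationarity allows the Laplacian to be measured in $L^1$ instead of the Hardy space.
\end{abstract}

\section{Introduction}

A harmonic map $u:\R^m\to\R^n$ has the mean value property, so Jensen's inequality makes $f\circ u$ subharmonic for every convex $f$. \citet{Ish79} showed that this property, for locally defined convex functions, characterizes harmonic maps between Riemannian manifolds. The link with harmonic maps is one of the original reasons for studying Jensen's inequality in nonlinear spaces \citep{Ken90}.

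For a Polish geodesic space $(M,d)$ with curvature bounded below in the sense of Alexandrov, \citet{Par20} proved that
\[f(x^*)\le\int_M\Big(f-\frac\alpha2d^2(x^*,.)\Big)\dd\mu\]
whenever $x^*$ is a barycenter of $\mu$ and $f$ is $\mu$-integrable, $\alpha$-convex and Lipschitz near $x^*$. We ask how regular the maps are that obey the differential form of this inequality, where the energy density $|\nabla u|^2$ takes the place of the variance. Throughout, $\Omega\subset\R^m$ is open, $m\ge2$, and $B_r=B(0,r)$. Sobolev maps are recalled in Section~\ref{sec:prelim}.

\begin{defi}\label{def:harm}
A map $u\in W^{1,2}_{\rm loc}(\Omega,M)$ is harmonic if, for every $\alpha\in\R$ and every Lipschitz $\alpha$-convex function $f:M\to\R$,
\begin{equation}\label{eq:jensen}
\Delta(f\circ u)\ge\alpha|\nabla u|^2
\end{equation}
in the sense of distributions. It is stationary if its energy is critical under compactly supported smooth deformations of $\Omega$.
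\end{defi}

Energy minimizing maps are stationary harmonic. So are the stationary harmonic maps, in the classical sense, into a closed Riemannian manifold (Lemma~\ref{lem:examples}).

For smooth closed targets, partial regularity of minimizers is due to \citet{SU82}. Stationary harmonic maps are smooth off a set of zero $(m-2)$-dimensional measure, as shown by \citet{Eva91} for spheres and by \citet{Bet93} in general. \citet{RS08} gave another proof, valid for $C^2$ targets. These proofs exploit a cancellation in the Euler--Lagrange equation, revealed by the symmetries of the sphere or by a choice of frame. On a general Alexandrov space neither the equation nor the frame is available.

For singular targets, most of the theory concerns minimizers and assumes an upper curvature bound; see \citet{GS92}, \citet{KS93}, \citet{ZZ18} and \citet{Gen26}. Without such a bound, \citet{LW16} treat minimizing discs under a quadratic isoperimetric inequality. The best understood singular target with a lower curvature bound is the space of unordered $Q$-tuples of points of $\R^k$. There, H\"older continuity of minimizers goes back to \citet{Alm00}. Continuity of stationary maps was proved for $m=2$ by \citet{Lin14} and \citet{HS24}, and in higher dimensions in the recent preprint \citet{Dir26}. This last result is the closest to ours. It concerns one family of flat orbifolds, with a notion of outer variation specific to them, and we do not use it.

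Our main result covers all finite-dimensional, non-collapsed targets with a lower curvature bound, in every domain dimension. We write
\[\Theta(x,r):=r^{2-m}\int_{B(x,r)}|\nabla u|^2 .\]

\begin{thm}\label{thm:main}
For $m\ge2$, $n\ge1$ and $V>0$, there exist $\e_0,\beta,C>0$ with the following property. Let $M$ be a complete $n$-dimensional Alexandrov space with $\curv(M)\ge-1$ and $\mathcal H^n(B(p,1))\ge V$ for all $p\in M$. Let $u\in W^{1,2}_{\rm loc}(\Omega,M)$ be stationary harmonic. After modifying $u$ on a null set, the following holds.
\begin{enumerate}[label=\rm(\arabic*)]
\item If $B(x,2r)\Subset\Omega$ and $\Theta(x,2r)\le\e_0$, then for all $y,y'\in B(x,r)$,
\begin{equation}\label{eq:holder}
d(u(y),u(y'))\le C\,\Theta(x,2r)^{1/2}\Big(\frac{|y-y'|}{r}\Big)^{\beta}.
\end{equation}
\item The map $u$ is locally $\beta$-H\"older outside a relatively closed set $S\subset\Omega$ with $\mathcal H^{m-2}(S)=0$.
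\end{enumerate}
\end{thm}

After scaling, the theorem applies to every compact finite-dimensional Alexandrov space. To our knowledge, the uniformity of the constants is new even for smooth targets, since no upper curvature bound or injectivity radius enters. Scaling then gives a global statement.

\begin{cor}\label{cor:global}
In Theorem~\ref{thm:main}, assume moreover that $\curv(M)\ge0$ and $\mathcal H^n(B(p,r))\ge Vr^n$ for all $p\in M$ and $r>0$. Then \eqref{eq:holder} holds without any smallness assumption, so $u$ is locally $\beta$-H\"older on all of $\Omega$. If $\Omega=\R^m$ and $d(u(x),u(0))={\rm o}(|x|^\beta)$ at infinity, then $u$ is constant.
\end{cor}

The exponent $\beta$ must tend to zero with $V$. Stationarity cannot be dropped, even for $m=2$, in contrast with the theorem of \citet{Hel91} for smooth targets. Both examples are given in Remark~\ref{rem:sharp}.

The geometry of $M$ is used only to find finitely many semiconcave functions that measure the speed of all curves (Lemma~\ref{lem:coord}). By \eqref{eq:jensen}, their compositions with $u$ have Laplacians that are measures. The rest follows from an inequality in Euclidean space.

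\begin{thm}\label{thm:approx}
Let $m\ge3$. Let $A$ be an integrable field of non-negative symmetric matrices on $B_5\subset\R^m$ with ${\rm div}\big((\tr A)I-2A\big)=0$. Let $v\in W^{1,2}(B_5,\R^N)$ be such that $\Delta v$ is a finite measure and, almost everywhere,
\begin{equation}\label{eq:compare}
|\partial_\xi v|^2\le A(\xi,\xi)\le K|\partial_\xi v|^2\quad\mbox{for all }\xi\in\R^m.
\end{equation}
Then there is a harmonic function $h:B_5\to\R^N$ such that
\[\int_{B_1}|\nabla v-\nabla h|^2\le C\Big(\int_{B_5}\tr A\Big)^{1-\delta}\big(|\Delta v|(B_5)\big)^{2\delta},\]
where $\delta=\delta(m)\in(0,1)$ and $C=C(m,N,K)$.
\end{thm}

Without the divergence condition the inequality fails. For $(p,z)\in\R^{m-2}\times\R^2$, the functions $k^{-1/2}\min\{k,-\log|z|\}$ have Laplacians of mass tending to $0$, while their energy concentrates on the plane $z=0$. The proof shows that this is essentially the only obstruction, and that stationarity excludes it. We decompose the energy according to position and scale. Where the density $\Theta$ varies quickly with the scale, monotonicity bounds the contribution. Where it varies slowly, the energy lies along a plane of codimension two, and the field that $\Delta v$ creates around that plane has almost no angular component. Such a field exerts a positive stress in the angular direction, and stationarity forces this stress to be small.

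The concentration of energy on planes of codimension two was analyzed by \citet{Lin99}. Approximating the concentration set by a submanifold, and testing stationarity with a radial field around it, are ideas found in the proof of the energy identity by \citet{NV24}. Those works concern smooth targets and take $\e$-regularity as an input. Here it is the conclusion, so we must also handle further concentrations at all smaller scales, and we need a gain of a power to sum over them.

Section~\ref{sec:prelim} collects the background. Theorem~\ref{thm:approx} is proved in Section~\ref{sec:approx}, and Theorem~\ref{thm:main} and its corollary in Section~\ref{sec:main}. Appendix~\ref{sec:app} contains the proofs of the two preliminary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spaces with lower bounded curvature}

We refer to \citet{BGP92}, \citet{BBI01} and \citet{AKP24} for Alexandrov spaces. Ours are complete and finite-dimensional, hence proper and geodesic, and may have boundary. A function $f:M\to\R$ is $\alpha$-convex (resp.\ $\alpha$-concave) if $f(\gamma(t))-\alpha t^2/2$ is convex (resp.\ concave) for every unit speed shortest path $\gamma$. The metric speed of a curve is denoted $|\gamma'|$.

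The next lemma comes from the counting argument behind the concave functions of \citet{Per93}; see also \citet[Claim 3.4]{FMY23}.

\begin{lem}\label{lem:coord}
Let $M$ be as in Theorem~\ref{thm:main}. There exist $N\ge1$ and $\eta>0$, depending only on $n$ and $V$, and functions $f_1,\dots,f_N:M\to\R$, each $6$-Lipschitz and $8$-concave, such that every absolutely continuous curve $\gamma$ in $M$ satisfies
\[\max_i|(f_i\circ\gamma)'|\ge2\eta|\gamma'|\quad\mbox{almost everywhere.}\]
\end{lem}

\subsection{Sobolev maps and harmonic maps}

We use the Sobolev maps of \citet{KS93}; see \citet{LW17} for equivalent definitions and for the following facts. At almost every point, a map $u\in W^{1,2}_{\rm loc}(\Omega,M)$ has an approximate metric differential, which is a seminorm $\xi\mapsto|\partial_\xi u|$ on $\R^m$. For fixed $\xi$, the restriction of $u$ to almost every line $t\mapsto x+t\xi$ agrees almost everywhere with an absolutely continuous curve of speed $|\partial_\xi u|$.

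Finite configurations in this seminormed space are limits of rescaled configurations in $M$, so the associated normed space has non-negative curvature. Triangle comparison gives one inequality in the parallelogram law. Applying it also to the sum and the difference of two vectors gives the other. Hence
\[|\partial_\xi u|^2=A_u(\xi,\xi)\]
for a locally integrable field $A_u$ of non-negative symmetric matrices. The energy density is $|\nabla u|^2:=\tr A_u$. For a diffeomorphism $\Psi$ we have $A_{u\circ\Psi}=\nabla\Psi^\top(A_u\circ\Psi)\nabla\Psi$. The usual computation then shows that $u$ is stationary if and only if ${\rm div}(|\nabla u|^2I-2A_u)=0$. We call $u$ minimizing if no modification on a relatively compact subset of $\Omega$ lowers its energy.

\begin{lem}\label{lem:examples}
Minimizing maps into $M$ are stationary harmonic. If $M$ is a closed Riemannian manifold, weakly harmonic maps into $M$ are harmonic in the sense of Definition~\ref{def:harm}.
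\end{lem}

\begin{rem}\label{rem:sharp}
(1) Let $M$ be the plane with the cone metric ${\rm d}r^2+a^2r^2{\rm d}\vartheta^2$, $0<a<1$, and let $u(re^{i\vartheta})=r^ae^{i\vartheta}$. Every Sobolev map from a planar domain to $M$ has energy density at least $2a$ times its Euclidean Jacobian, with equality for $u$. The integral of the Jacobian depends only on boundary values, so $u$ is minimizing. It is $a$-H\"older and no better, and here $V=\pi a$.

(2) Let $M$ be the surface of a regular tetrahedron. Let $\gamma:[0,\infty)\to M$ run back and forth along an edge, with speed $2^{-k}$ on the $k$-th passage. Near a vertex, $M$ is $\R^2/\{\pm1\}$, and an $\alpha$-convex function $f$ lifts to an even $\alpha$-convex function. Its one-sided derivatives at the vertex are therefore non-negative, and $(f\circ\gamma)''\ge\alpha|\gamma'|^2$. The map $u(x)=\gamma(-\log|x|)$ has finite energy on the unit disc. It is harmonic, because a point has zero capacity, and it is discontinuous at $0$.
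\end{rem}

\subsection{Stationary fields}

For a locally integrable field $A$ of non-negative symmetric matrices, put $e:=\tr A$ and $T:=eI-2A$. We also write $e(U)=\int_Ue$ and $\Theta(y,r)=r^{2-m}e(B(y,r))$. We call $A$ stationary if ${\rm div}\,T=0$. By mollification, this means that
\begin{equation}\label{eq:stat}
\int T:\nabla\xi=0
\end{equation}
for all compactly supported Lipschitz vector fields $\xi$. Radial fields give the monotonicity formula
\begin{equation}\label{eq:mono}
\Theta(y,r)-\Theta(y,r')=2\int_{B(y,r)\setminus B(y,r')}\frac{A(x-y,x-y)}{|x-y|^m}\dd x .
\end{equation}
If $P$ is the orthogonal projection onto a $2$-plane, then $T:P$ is twice the trace of $A$ on the orthogonal complement of that plane. In particular $T:P\ge0$.

\subsection{Decomposition of the energy by position and scale}

Fix a real radial $\psi\in C_c^\infty(B_1)$ with $\int\psi=0$ and $\int_0^\infty\hat\psi(t\xi)^2\dd t/t=1$ for $\xi\ne0$. Put $\psi_t=t^{-m}\psi(./t)$ and $\varphi=\delta_0-\int_0^1\psi_t*\psi_t\dd t/t$. Then $\varphi$ is a smooth radial function of integral one, supported in $\bar B_2$, and we define $\varphi_t$ in the same way. For $v$ as in Theorem~\ref{thm:approx}, extend $\nabla v$ by zero and set
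\[w_t:=\psi_t*\nabla v,\qquad{\rm d}\fa(x,t):=|w_t(x)|^2\,\frac{{\rm d}x\dd t}{t}.\]
For $U$ open, $Z$ measurable and $t_0>0$, we have
\begin{align}
\fa\{(x,t):B(x,t)\subset U\}&\le\int_U|\nabla v|^2,\label{eq:lp1}\\
\int_Z|\nabla v-\varphi_{t_0}*\nabla v|^2&\le\fa\{(x,t):t<t_0,\ B(x,t)\cap Z\ne\emptyset\}.\label{eq:lp2}
\end{align}
The first bound is Plancherel's theorem for $\mathbf 1_U\nabla v$. For the second, the scalar product of $\nabla v-\varphi_{t_0}*\nabla v$ with a field $F\in L^2$ vanishing off $Z$ equals $\int_0^{t_0}\!\int(\psi_t*F)\cdot w_t\dd x\dd t/t$, and we apply Cauchy--Schwarz and Plancherel.

By Newton's theorem, $\psi$ is the Laplacian of a function in $C_c^\infty(B_1)$. This gives the first of the following bounds for $B(x,t)\subset B_5$, and Cauchy--Schwarz gives the second:
\begin{equation}\label{eq:lp3}
|w_t(x)|\le Ct^{1-m}|\Delta v|(B(x,t)),\qquad|w_t(x)|\le Ct^{-1}\Theta(x,t)^{1/2}.
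\end{equation}

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

Write $\mu=|\Delta v|$. The symbol $\lesssim$ hides constants depending only on $m,N,K$. If $\mu=0$, take $h=v$. Otherwise, replacing $(v,A)$ by $(\lambda v,\lambda^2A)$, we may assume that
\[e(B_5)=\mu(B_5)=:\e .\]
The desired bound is then $C\e^{1+\delta}$. We may assume that $\e$ is smaller than any given constant, since otherwise $h=0$ works. We will show that
\begin{equation}\label{eq:goal}
\fa\big(B_2\times(0,1/4)\big)\lesssim\e^{1+\delta}.
\end{equation}
This suffices. Indeed, let $G$ be the fundamental solution of the Laplacian and $h=v-G*\Delta v$. Then $h$ is harmonic and $|\varphi_{1/4}*\nabla v-\nabla h|\lesssim\e$ on $B_1$, and we conclude by \eqref{eq:lp2}.

\subsection{Sorting positions and scales}

For $y\in B_4$ and $r\le1$, monotonicity gives $\Theta(y,r)\le\e$. In this subsection we set $\Theta(y,r)=+\infty$ for $r>1$. A \emph{pair} is a point $(x,t)\in B_3\times(0,1/4)$ with $\Theta(x,2t)>0$; at the other points of this set, $w_t(x)=0$. The \emph{level} of a pair is the number $\theta\in2^{\mathbb Z}$ such that $\theta/2<\Theta(x,2t)\le\theta$. Thus $\theta<2\e$. We put
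\[\rho:=\theta^{2\delta},\qquad R:=t/\rho .\]
Below, $\rho^{-C}$ denotes a power whose exponent depends only on $m$, and not on $\delta$. Finitely many such powers occur. We fix $\delta=\delta(m)$ so small that $\theta^{1/16}\rho^{-C}\le1$ for each of them.

For $y\in B_4$ and $100R\le1$, we measure the variation of the density near the scale $t$ by the Stieltjes integral
\[D_{\theta,t}(y):=\frac1\theta\int_{(0,50R]}\min\Big\{1,\frac r{\rho^mt}\Big\}\,{\rm d}_r\min\{\Theta(y,r),8^m\theta\}.\]
The integrator is non-decreasing with total variation at most $8^m\theta$. Fubini's theorem gives, for every $y$,
\begin{equation}\label{eq:budget}
\int_0^{\rho/100}D_{\theta,t}(y)\,\frac{{\rm d}t}t\lesssim\log\frac1\rho .
\end{equation}
We assign a pair $(x,t)$ of level $\theta$ to the first of the following classes that applies:
\begin{itemize}
\item \emph{steep}, if $\Theta(x,100R)>4^m\theta$;
\item \emph{heavy}, if $\mu(B(x,10R))>\theta^{3/4}R^{m-2}$;
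\item \emph{fast}, if $s(x,t):=\theta^{-1}R^{2-m}\int_{B(x,10R)}D_{\theta,t}\dd(e+\mu)>\theta^{1/4}$;
\item \emph{slow}, otherwise.
\end{itemize}
If the pair is not steep, then $100R\le1$ and
\begin{equation}\label{eq:upper}
\Theta(y,r)\le8^m\theta\quad\mbox{for }y\in B(x,50R),\ r\le50R .
\end{equation}

\begin{lem}\label{lem:notslow}
The pairs of level $\theta$ that are not slow have $\fa$-measure $\lesssim\theta^{1/8}\e$.
\end{lem}

\begin{proof}
Let $(x,t)$ be steep and $y\in B(x,t)$. Then $\Theta(y,t)<2^m\theta<\Theta(y,101t/\rho)$. For fixed $y$, monotonicity confines such $t$ to a set of ${\rm d}t/t$-measure at most $\log(101/\rho)$. The product of the two bounds in \eqref{eq:lp3} gives $|w_t(x)|^2\lesssim\theta^{1/2}t^{-m}\mu(B(x,t))$. By Fubini's theorem, steep pairs contribute $\lesssim\theta^{1/2}\log(1/\rho)\,\e$.

Apply the Vitali lemma to the balls $B(x,10R)$ of the heavy pairs. We get disjoint such balls $B^i$ whose dilates $5B^i$ cover all of them. Since heavy pairs are not steep, $e(5B^i)\lesssim\theta^{1/4}\mu(B^i)$. By \eqref{eq:lp1}, heavy pairs contribute $\lesssim\theta^{1/4}\e$.

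A fast pair is not heavy, so \eqref{eq:lp3} gives
\[|w_t(x)|^2\lesssim\theta^{3/2}\rho^{2-2m}R^{-2}\le\theta^{1/4}\rho^{2-2m}R^{-m}\int_{B(x,10R)}D_{\theta,t}\dd(e+\mu).\]
Integrate in $x$, then in $t$ using \eqref{eq:budget}. Fast pairs contribute $\lesssim\theta^{1/4}\rho^{2-2m}\log(1/\rho)\,\e$.
\end{proof}

\subsection{The energy near a slow pair}

Fix a slow pair $(x_0,t)$ of level $\theta$ and write $s=s(x_0,t)$. We pass to \emph{normalized variables}, replacing $A$ by $\theta^{-1}R^2A(x_0+R\,.)$ and $v$ by $\theta^{-1/2}v(x_0+R\,.)$. We keep the letters $e,T,\Theta,\mu,w,\fa$ for the objects built from the new $A$ and $v$. The scale $t$ becomes $\rho$. Put $r_0:=\rho^{m+1}$. By \eqref{eq:upper}, the function $D_{\theta,t}$ becomes, on $B_{10}$,
\[D(y)=\int_{(0,50]}\min\{1,r/r_0\}\,{\rm d}_r\Theta(y,r).\]
We have $\Theta(y,r)\le8^m$ for $y\in B_{50}$ and $r\le50$, and $e(B_1)\ge\Theta(0,2\rho)>1/2$. Moreover
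\begin{equation}\label{eq:slow}
\int_{B_{10}}De\le s\le\theta^{1/4},\qquad\mu(B_{10})\le\theta^{1/4},\qquad\int_{B_{10}}D\dd\mu\le\theta^{1/2}s .
\end{equation}
From \eqref{eq:mono} we obtain, for $y\in B_{10}$ and $r_0\le r\le50$,
\begin{equation}\label{eq:radial}
\int_{B(y,r)}A(x-y,x-y)\dd x\le r^mD(y).
\end{equation}

\begin{lem}\label{lem:flat}
For every measurable $Z\subset B_{10}$,
\begin{equation}\label{eq:L1}
\int_Z\sqrt e\lesssim\sqrt s\,|Z|^{1/4}.
\end{equation}
There is also an affine plane $L$ of dimension $m-2$ with the following properties. Write $x=p(x)+z(x)$ with $p(x)\in L$ and $z(x)\perp L$, and let $A_L$ be the trace of $A$ on the directions of $L$. Then, for $y\in B_{10}$ and $r_0\le r\le50$,
\begin{gather}
\int_{B(y,r)}|z-z(y)|^2e\le2r^2\int_{B(y,r)}A_L+4r^mD(y),\label{eq:height}\\
\int_{B_{20}}(A_L+|z|^2e)\lesssim s,\qquad|z(y)|^2\lesssim s+D(y).\label{eq:flat}
\end{gather}
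\end{lem}

\begin{proof}
For $y\in B_{10}$ we have $\Theta(y,11)\ge2c_0$, with $c_0=c_0(m)>0$. If $r\le1$ and $\Theta(y,r)\le c_0$, it follows that $D(y)\ge c_0r$. Since $\int_{B_{10}}\Theta(y,r)\dd y\lesssim r^2$, Chebyshev's inequality gives $|\{y\in B_{10}:D(y)<\lambda\}|\lesssim\lambda^2$ for all $\lambda>0$. Hence $\int_ZD^{-1}\lesssim|Z|^{1/2}$, and \eqref{eq:L1} follows from Cauchy--Schwarz and \eqref{eq:slow}.

The $\lambda$-neighborhood of an affine subspace of dimension at most $m-3$ meets $B_1$ in a set of $e$-measure $\lesssim\lambda$, by the upper density bound. Also $e(B_1\cap\{D>8s\})\le1/8$. We can thus choose $y_0,\dots,y_{m-2}\in B_1$ with $D(y_i)\le8s$, each at distance $\gtrsim1$ from the affine span of the previous ones. Let $L$ be their affine span. We have
\[A(y_i-y_0,y_i-y_0)\le2A(x-y_i,x-y_i)+2A(x-y_0,x-y_0),\]
so \eqref{eq:radial} gives $\int_{B_{22}}A_L\lesssim s$.

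Put $\zeta=z-z(y)$ and test \eqref{eq:stat} with $(r^2-|x-y|^2)_+\zeta$. This yields
\[\int_{B(y,r)}|\zeta|^2e=\int_{B(y,r)}\big((r^2-|x-y|^2)A_L+2A(x-y,\zeta)\big).\]
As $2A(x-y,\zeta)\le2A(x-y,x-y)+|\zeta|^2e/2$, we get \eqref{eq:height}. Taking $y=y_0$ and $r=21$ completes the first bound in \eqref{eq:flat}. Taking $r=11$ and using $e(B_1)>1/2$ gives the second.
\end{proof}

The next lemma says that the stress $T$ is almost non-negative, in the weak sense, at a slow pair. It will be applied to smaller slow pairs lying near $L$. Its statement is unaffected by dilations and by multiplying $A$ by a constant.

\begin{lem}\label{lem:tension}
Let $(x_0,t)$ be a slow pair of level $\theta$ and $B=B(x_0,2t)$. For every Lipschitz field $F$ of non-negative symmetric matrices vanishing outside $10B$,
\[\int F:T\ge-C\theta^{1/16}(\sup|F|+t\Lip F)\,e(B).\]
Moreover $\int_{10B}\sqrt e\lesssim\theta^{1/16}|B|^{1/2}e(B)^{1/2}$.
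\end{lem}

\begin{proof}
Use normalized variables, so that $t=\rho$ and $e(B)\gtrsim\rho^{m-2}$. Let $P$ be the orthogonal projection onto the normal plane of $L$. Then
\[T=e(I-P)+PTP+O(\sqrt{eA_L}).\]
The first term has non-negative product with $F$. The last contributes $O(\sqrt s\sup|F|)$ by \eqref{eq:flat}. Testing \eqref{eq:stat} with $PFz$ gives
\[\Big|\int F:PTP\Big|\lesssim\Lip F\int_{10B}|z|e\lesssim\sqrt s\Lip F .\]
Since $\sqrt s\rho^{1-m}\le\theta^{1/16}$, the first claim follows. The second follows in the same way from \eqref{eq:L1}.
\end{proof}

\subsection{The angular stress}

We stay in the normalized variables of a slow pair. Let $J$ be the rotation by $\pi/2$ in the normal plane of $L$, and set
\[\tau:=Jz/|z|,\qquad H:=\{x\in B_3:|z(x)|\ge2r_0\}.\]

\begin{lem}\label{lem:hoop}
We have $D\gtrsim1$ on $H$, and so $e(H)\lesssim s$. Moreover, there is a function $W\ge0$, supported in $\bar B_{9/4}\cap\{|z|\ge4r_0\}$, such that
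\[W\lesssim1,\qquad\int W\lesssim\rho,\qquad\Lip(W\tau\otimes\tau)\lesssim1/r_0,\]
such that $W\gtrsim1$ on $B_{3/4}\cap\{16r_0\le|z|\le4\rho\}$, and such that
\begin{equation}\label{eq:hoop}
\int W\,T(\tau,\tau)\le C\rho s .
\end{equation}
\end{lem}

The bound $e(H)\lesssim s$ gives \eqref{eq:hoop} without the factor $\rho$. The point of the lemma is this extra factor.

\begin{proof}
\emph{Step 1: local barycenters.} Let $r_0/4\le r\le\rho$. Let $k\ge0$ be a standard mollifier of radius $r$ in the directions of $L$. Let $\chi(z)$ be a standard cutoff, equal to $1$ for $|z|\le2r$ and to $0$ for $|z|\ge3r$. For $q\in L\cap B_6$, write $k_q(x)=k(q-p(x))$ and define
\[\sigma(q):=\int k_q\,\chi\,e,\qquad b(q):=\int z\,k_q\,\chi\,e .\]
We claim that
\begin{equation}\label{eq:moments}
|\nabla\sigma|+|\Delta b|\lesssim s\rho^{-C},\qquad\|b\|_{C^2}\lesssim\sqrt s\,\rho^{-C}.
\end{equation}
The last bound follows from \eqref{eq:flat} and Cauchy--Schwarz. For the others, let $\ell$ be a unit vector tangent to $L$ and $\nu$ a unit normal vector. Test \eqref{eq:stat} with $\chi k_q\ell$ and with $\chi\big((z\cdot\nu)\nabla k_q-k_q\nu\big)$. The terms containing $\nabla\chi$ are $O(s\rho^{-C})$, because $e(B_{20}\cap\{|z|\ge2r\})\lesssim s/r^2$. In the second test, the antisymmetric term $\nabla k_q\otimes\nu-\nu\otimes\nabla k_q$ has zero product with $T$. We are left with
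\[\int\chi\big(e\,\partial_\ell k_q-2A(\ell,\nabla k_q)\big)\quad\mbox{and}\quad\int\chi\,(z\cdot\nu)\big(e\,\Delta k_q-2A:\nabla^2k_q\big),\]
which are therefore $O(s\rho^{-C})$. The terms containing $A$ involve only directions of $L$, so they too are $O(s\rho^{-C})$. This proves \eqref{eq:moments}.

The integral of $\sigma$ is at least $e(B_1)-Cs/r^2\ge1/4$. Hence $\sigma=\bar\sigma+O(s\rho^{-C})$ for a constant $\bar\sigma\gtrsim1$.

\medskip
\emph{Step 2: the set $H$.} Step 1 with $r=r_0/4$ shows that $\Theta(q,r_0)\gtrsim1$ for $q\in L\cap B_6$. Let $y\in H$ and $\lambda=|z(y)|\le4$. By monotonicity, the ball $B(p(y),\lambda/2)$ has $e$-measure $\gtrsim\lambda^{m-2}$. On this ball $|z-z(y)|\ge\lambda/2$. Thus \eqref{eq:height}, with radius $2\lambda$, gives $\lambda^m\lesssim\lambda^2s+\lambda^mD(y)$. Since $s$ is much smaller than $r_0^{m-2}$, we get $D(y)\gtrsim1$.

\medskip
\emph{Step 3: an almost minimal surface.} From now on $4r_0\le r\le\rho$. Let $\Gamma$ be the graph of $b/\bar\sigma$ over $L\cap B_6$. By \eqref{eq:moments}, its second fundamental form is $O(\sqrt s\rho^{-C})$ and its mean curvature is $O(s\rho^{-C})$. The nearest point projection $\pi:B_3\to\Gamma$ is well defined and smooth. Put $\mathbf n(x)=x-\pi(x)$ and $\mathsf d=|\mathbf n|$. Then $\mathbf n=z+O(\sqrt s\rho^{-C})$.

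For $x\in B_3$ with $|z(x)|\le2r$, Cauchy--Schwarz and \eqref{eq:height} give
\[\Big|z(x)-\frac b\sigma(p(x))\Big|^2\lesssim r^{2-m}\int_{B(x,6r)}|z-z(x)|^2e\lesssim r^{4-m}\int_{B(x,6r)}A_L+r^2D(x).\]
Also $|b/\sigma-b/\bar\sigma|\lesssim s^{3/2}\rho^{-C}$. Integrating against $e$ and using the upper density bound, we find
\begin{equation}\label{eq:core}
\int_{B_3\cap\{\mathsf d\le r\}}\mathsf d^2e\lesssim r^2s .
\end{equation}

Let $P_x$ be the projection onto the normal plane of $\Gamma$ at $\pi(x)$, and let $A_\Gamma$ be the trace of $A(x)$ on the tangent space there. Then $T:P_x=2A_\Gamma$. The formula for the Hessian of the squared distance to a submanifold \citep{AS96} reads $\nabla\mathbf n=P_x+S_x$. Here $S_x$ is symmetric, acts on the tangent space, and has eigenvalues $-\kappa_i/(1-\kappa_i)$, where the $\kappa_i$ are the eigenvalues of the second fundamental form paired with $\mathbf n$. Consequently
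\[|S_x|\lesssim\mathsf d\sqrt s\rho^{-C},\qquad|\tr S_x|\lesssim\mathsf d\,s\rho^{-C}.\]

\emph{Step 4: a radial variation.} Let $g(\lambda)=1$ for $\lambda\le1$ and $g(\lambda)=2/\lambda-1/\lambda^2$ for $\lambda\ge1$. Put
\[g_1(\lambda):=-\lambda g'(\lambda)=2(\lambda-1)_+/\lambda^2 .\]
Then $g_1$ is Lipschitz, $0\le g_1\le g$, and $g_1\ge3/8$ on $[2,4]$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$, and let $\omega=\chi_0(|\pi|)\chi_0(2\mathsf d)$. We test \eqref{eq:stat} with $\xi=\omega^2g(\mathsf d/r)\mathbf n$, which is supported in $\bar B_{9/4}$. Let $\tau_\Gamma$ be a unit vector normal to $\Gamma$ at $\pi(x)$ and orthogonal to $\mathbf n$. With $g$ and $g_1$ evaluated at $\mathsf d/r$,
\[T:\nabla\xi=\omega^2\big(2(g-g_1)A_\Gamma+g_1T(\tau_\Gamma,\tau_\Gamma)+g\,T:S_x\big)+2\omega g\,T(\nabla\omega,\mathbf n).\]

Where $\mathsf d\le r$, we have $g=1$, $g_1=0$ and
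\[T:S_x=e\tr S_x-2A:S_x\ge-Cs\rho^{-C}\mathsf d\,e-A_\Gamma .\]
There $\nabla\omega$ is tangent to $\Gamma$ at $\pi(x)$, so that
\[2\omega T(\nabla\omega,\mathbf n)=-4\omega A(\nabla\omega,\mathbf n)\ge-\omega^2A_\Gamma-C\mathsf d^2e .\]
The two negative terms in $A_\Gamma$ are absorbed by $2\omega^2A_\Gamma$. By \eqref{eq:core}, the integral of $T:\nabla\xi$ over this region is at least $-Cr^2s-Cs^{3/2}\rho^{-C}$.

The region $\mathsf d>r$ is contained in $H$, so it has $e$-measure $\lesssim s$. There $g|\mathbf n|\le2r$, and
\[T:\nabla\xi\ge\omega^2g_1T(\tau_\Gamma,\tau_\Gamma)-C(r+\sqrt s\rho^{-C})e .\]
Since $\sqrt s\rho^{-C}\le r_0$, we conclude that $\int\omega^2g_1T(\tau_\Gamma,\tau_\Gamma)\le Crs$.

Now let $W_r=\chi_0(|p|)^2\chi_0(2|z|)^2g_1(|z|/r)$. The fields $W_r\,\tau\otimes\tau$ and $\omega^2g_1\,\tau_\Gamma\otimes\tau_\Gamma$ vanish outside $H$ and differ by $O(\sqrt s\rho^{-C})$. Therefore $\int W_rT(\tau,\tau)\le Crs$. Define $W$ as the sum of the $W_r$ over all $r=2^{-i}\rho$ in $[4r_0,\rho]$. Then \eqref{eq:hoop} holds and $W\lesssim\min\{1,\rho/|z|\}$. The remaining properties follow from those of $g_1$.
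\end{proof}

\subsection{The contribution of slow pairs}

Let $X_{\theta,t}$ be the set of $x\in B_2$ such that $(x,t)$ is slow of level $\theta$. Let $\mathcal N_\theta$ be the set of pairs of level at most $8^m\theta$ that are not slow. Summing Lemma~\ref{lem:notslow} over these levels gives $\fa(\mathcal N_\theta)\lesssim\theta^{1/8}\e$. Let $\fa_\theta$ be the image of $\fa|_{\mathcal N_\theta}$ under $(x,t)\mapsto x$.

\begin{lem}\label{lem:key}
For $x_0\in X_{\theta,t}$, we have, in the original variables,
\[\int_{X_{\theta,t}\cap B(x_0,R/2)}|w_t|^2\lesssim\int_{B(x_0,10R)}D_{\theta,t}\dd(\rho e+\rho\mu+\fa_\theta).\]
\end{lem}

\begin{proof}
We pass to normalized variables, transporting the pairs together with their levels and classes. Let $X\subset B_{1/2}$ be the image of the domain of integration. The claim becomes
\begin{equation}\label{eq:key}
\int_X|w_\rho|^2\lesssim\rho s+\mathfrak b,\qquad\mathfrak b:=\int_{B_{10}}D\dd\fa_\theta .
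\end{equation}
Let $Y$ be the support of $W$ and $t_0=r_0/20$. Call a pair $(x',t')$ \emph{small} if $t'<t_0$ and $B(x',t')$ meets $Y$. A small pair satisfies $B(x',20t')\subset H$, and its level is at most $8^m\theta$ by \eqref{eq:upper}.

\medskip
\emph{Step 1: removing the small slow pairs.} Apply the Vitali lemma to the balls $B(x',2t')$ of the small slow pairs. We obtain disjoint such balls $B^i=B(x_i,2t_i)$ whose dilates $5B^i$ cover all of them. List them by non-increasing radius. Choose cutoffs $0\le\phi_i\le1$, equal to $1$ on $5B^i$ and to $0$ outside $10B^i$, with $\Lip\phi_i\lesssim1/t_i$. Put
\[\zeta_i:=\phi_i\prod_{j<i}(1-\phi_j),\qquad\zeta:=1-\sum_i\zeta_i=\prod_i(1-\phi_i).\]
The balls $10B^j$ with radii in a given dyadic range have bounded overlap. Summing over these ranges gives $\sum_{j\le i}|\nabla\phi_j|\lesssim1/t_i$, so $\Lip\zeta_i\lesssim1/t_i$.

Apply Lemma~\ref{lem:tension} to the pair $(x_i,t_i)$ with $F=\zeta_iW\tau\otimes\tau$, and sum over $i$. Since $\sum e(B^i)\le e(H)\lesssim s$ and $\sum|B^i|\lesssim1$, we get
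\begin{equation}\label{eq:removed}
\int(1-\zeta)W\,T(\tau,\tau)\ge-C\theta^{1/16}s,\qquad\int(1-\zeta)\sqrt e\lesssim\theta^{1/16}\sqrt s .
\end{equation}
By \eqref{eq:compare}, $T(\tau,\tau)\ge e-2K|\partial_\tau v|^2$. Combining this with \eqref{eq:hoop} and \eqref{eq:removed}, we obtain
\begin{equation}\label{eq:angular}
\int\zeta We\lesssim\rho s+\int\zeta W|\partial_\tau v|^2 .
\end{equation}

\emph{Step 2: high frequencies.} Let $\tilde v=\varphi_{t_0}*v$ and $Z=Y\cap\{\zeta>0\}$. A pair $(x',t')$ with $t'<t_0$ whose ball meets $Z$ is small, and it is not slow by the construction of $\zeta$. So it belongs to $\mathcal N_\theta$, and $D(x')\gtrsim1$ because $x'\in H$. By \eqref{eq:lp2},
\[\int_Z|\nabla v-\nabla\tilde v|^2\lesssim\mathfrak b .\]

\emph{Step 3: low frequencies.} By \eqref{eq:slow} and \eqref{eq:flat},
\[\int_{B_5}|z|\dd\mu\lesssim\mu(B_5)^{1/2}\Big(\int_{B_5}(s+D)\dd\mu\Big)^{1/2}\lesssim\theta^{1/4}\sqrt s .\]
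The operator $\partial_{Jz}$ generates the rotations about $L$. It commutes with $\Delta$ and with radial convolutions, and $\Delta(\partial_{Jz}v)={\rm div}(Jz\,\Delta v)$. Hence, in $B_5$,
\[\partial_{Jz}v=U+h_0,\qquad U:=\sum_j\partial_jG*\big((Jz)_j\mathbf 1_{B_5}\Delta v\big),\]
with $h_0$ harmonic. The preceding estimate gives
\[\|U\|_{L^1(B_5)}\lesssim\sqrt s,\qquad|\varphi_{t_0}*U|\lesssim t_0^{1-m}\theta^{1/4}\sqrt s\lesssim r_0\sqrt s .\]
By \eqref{eq:L1}, $\|h_0\|_{L^1(B_5)}\lesssim\sqrt s$, so $|\nabla h_0|\lesssim\sqrt s$ on $B_4$. On that ball $\partial_{Jz}\tilde v=\varphi_{t_0}*U+h_0$, and the left side vanishes on $L$. Comparing the values at $x\in Y$ and at $p(x)$ gives $|\partial_{Jz}\tilde v(x)|\lesssim(r_0+|z(x)|)\sqrt s$. Thus $|\partial_\tau\tilde v|\lesssim\sqrt s$ on $Y$. Since $\int W\lesssim\rho$, Step 2 and \eqref{eq:angular} now yield
\begin{equation}\label{eq:outside}
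\int\zeta We\lesssim\rho s+\mathfrak b .
\end{equation}

\emph{Step 4: conclusion.} For $x\in X$ we have $e(B(x,2\rho))\gtrsim\rho^{m-2}$, which is much larger than $e(H)$. So $|z(x)|<3\rho$, and $w_\rho(x)$ depends only on the restriction of $\nabla v$ to $O:=B_{3/4}\cap\{|z|<4\rho\}$. Write
\[\mathbf 1_O\nabla v=F_1+F_2,\qquad F_1:=\zeta\,\mathbf 1_{O\cap\{|z|\ge16r_0\}}\nabla v .\]
By \eqref{eq:outside}, $\|F_1\|^2_{L^2}\lesssim\rho s+\mathfrak b$. The set $O\cap\{|z|<16r_0\}$ has volume $\lesssim r_0^2$, so \eqref{eq:L1} and \eqref{eq:removed} give $\|F_2\|^2_{L^1}\lesssim(r_0+\theta^{1/8})s\lesssim\rho^{m+1}s$. By Young's inequality,
\[\int_X|w_\rho|^2\lesssim\|F_1\|_{L^2}^2+\rho^{-m}\|F_2\|_{L^1}^2\lesssim\rho s+\mathfrak b,\]
which is \eqref{eq:key}.
\end{proof}

We can now prove \eqref{eq:goal}. For fixed $\theta$ and $t$, take a maximal $R/2$-separated subset of $X_{\theta,t}$. The balls of radius $10R$ around its points have bounded overlap, so Lemma~\ref{lem:key} gives
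\[\int_{X_{\theta,t}}|w_t|^2\lesssim\int_{B_4}D_{\theta,t}\dd(\rho e+\rho\mu+\fa_\theta).\]
The measure on the right does not depend on $t$ and has mass $\lesssim\rho\e$. By \eqref{eq:budget}, the slow pairs of level $\theta$ with $x\in B_2$ have $\fa$-measure $\lesssim\rho\log(1/\rho)\,\e\lesssim\theta^\delta\e$. Adding Lemma~\ref{lem:notslow} and summing over the dyadic levels $\theta<2\e$, we obtain \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{lem}\label{lem:decay}
Let $m\ge3$. Let $A$ be an integrable stationary field on $B_{10}$, and let $v\in W^{1,2}(B_{10},\R^N)$ satisfy \eqref{eq:compare} and $\Delta v_i\le2e$ for every $i$. There exist $\e_1,r_1\in(0,1/2)$, depending only on $m,N,K$, such that
\[E:=\Theta(0,10)\le\e_1\quad\Longrightarrow\quad\Theta(0,r_1)\le(1-\e_1)E .\]
\end{lem}

\begin{proof}
By monotonicity, we may assume that $\Theta(0,10)-\Theta(0,5)\le\e_1E$. The distribution $2e-\Delta v_i$ is a non-negative measure, so $|\Delta v_i|\le4e-\Delta v_i$. Test this with a radial cutoff $\phi$, supported in $B_{10}$ and equal to $1$ on $B_5$. Only the radial derivative of $v$ appears, and it is controlled by \eqref{eq:compare} and \eqref{eq:mono}. We find
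\[|\Delta v|(B_5)\lesssim E+\sum_i\int|\nabla\phi\cdot\nabla v_i|\lesssim E+(\e_1E)^{1/2}\lesssim(\e_1E)^{1/2}.\]
Theorem~\ref{thm:approx} provides a harmonic $h$ with $\int_{B_1}|\nabla v-\nabla h|^2\lesssim\e_1^\delta E$. For $r\le1$ we have $\int_{B_r}|\nabla h|^2\le r^m\int_{B_1}|\nabla h|^2\lesssim r^mE$. Since $e\le K|\nabla v|^2$,
\[\Theta(0,r)\lesssim(r^2+r^{2-m}\e_1^\delta)E .\]
Choosing first $r_1$ and then $\e_1$, we get $\Theta(0,r_1)\le E/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding a variable on which $u$ does not depend reduces statement (1) for $m=2$ to the case $m=3$. So let $m\ge3$. With the functions of Lemma~\ref{lem:coord}, put
\[A=A_u,\qquad v=\frac1{6\sqrt N}(f_1\circ u,\dots,f_N\circ u).\]
Apply Lemma~\ref{lem:coord} on almost every line in each of a countable dense set of directions. This gives \eqref{eq:compare} with $K=9N/\eta^2$. Inequality \eqref{eq:jensen} for $-f_i$ gives $\Delta v_i\le2e$.

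These properties are invariant under translations and dilations of the domain. If $\Theta(x,2r)\le\e_0:=4^{2-m}\e_1$, then $\Theta(y,r/2)\le\e_1$ for all $y\in B(x,3r/2)$. Iterating Lemma~\ref{lem:decay}, we obtain
\[\Theta(y,r')\lesssim(r'/r)^{2\beta}\,\Theta(x,2r)\qquad(r'\le r/2)\]
for some $\beta=\beta(m,n,V)\in(0,1)$. Morrey's Dirichlet growth lemma, applied to the functions $d(u,q)$ with $q$ in a countable dense subset of $M$, gives \eqref{eq:holder}.

For (2), let $S=\{x\in\Omega:\lim_{r\to0}\Theta(x,r)>0\}$. Since $|\nabla u|^2$ is locally integrable, $\mathcal H^{m-2}(S)=0$. Statement (1) and the decay estimate apply near each point outside $S$. Hence $S$ is relatively closed and $u$ is locally $\beta$-H\"older off $S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
For every $\lambda>0$, the space $(M,d/\lambda)$ satisfies the hypotheses of Theorem~\ref{thm:main}, and $u$ remains stationary harmonic. The density $\Theta$ is divided by $\lambda^2$, while \eqref{eq:holder} is unchanged. Taking $\lambda$ large proves the first claim.

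Let $\Omega=\R^m$ and let $\ell(r)$ be the diameter of $u(B_{2r})$. Construct $v$ for the metric $d/\lambda$ and multiply it by $\lambda$. The result satisfies \eqref{eq:compare} and $\Delta v_i\le2e/\lambda$, and each $v_i$ oscillates by at most $\ell(r)$ on $B_{2r}$. Test with $\phi^2(\sup_{B_{2r}}v_i-v_i)$, where $\phi$ is a cutoff between $B_r$ and $B_{2r}$, and sum over $i$. This gives
\[\int\phi^2e\lesssim\ell(r)^2r^{m-2}+\frac{\ell(r)}\lambda\int\phi^2e .\]
For large $\lambda$ we get $\Theta(0,r)\lesssim\ell(r)^2={\rm o}(r^{2\beta})$. Letting $r\to\infty$ in \eqref{eq:holder} shows that $u$ is constant.
\end{proof}

\begin{rem}
Lemma~\ref{lem:decay} also applies to any stationary $u\in W^{1,2}(\Omega,\R^N)$ with $|\Delta u|\le\Lambda|\nabla u|^2$, by taking $v=\Lambda u$ and $A=\nabla v^\top\nabla v$. Such a map is therefore H\"older continuous off a closed $\mathcal H^{m-2}$-null set, with no further assumption on the structure of its equation. For conformal maps of surfaces this goes back to \citet{Gru81}. Without stationarity it is false \citep{Fre73}.
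\end{rem}

\appendix
\section{Appendix}\label{sec:app}

\subsection*{Proof of Lemma \ref{lem:coord}}

Let $\eta\in(0,1)$, to be fixed below, and let $Q\subset M$ be a maximal $\eta$-separated set. By Bishop's inequality, balls of radius $\eta$ have volume at most $C_n\eta^n$. Hence, for every $x\in M$,
\begin{equation}\label{eq:count}
\#(Q\cap B(x,2))\ge c_nV\eta^{-n}.
\end{equation}
By the Bishop--Gromov inequality, a ball of radius $6$ contains at most $N=N(n,\eta)$ points of $Q$. A greedy coloring splits $Q$ into $6$-separated sets $Q_1,\dots,Q_N$. Define
\[f_i:=\min\{d^2(.,Q_i),9\},\]
with $f_i=9$ if $Q_i$ is empty. This function is $6$-Lipschitz. It is $8$-concave because, along unit speed shortest paths, the second derivative of $d^2(.,q)$ is at most $2d\coth d\le8$ where $d\le3$. If $q\in Q_i\cap B(x,2)$, then $f_i=d^2(.,q)$ near $x$.

Let $t$ be a time at which $|\gamma'|$ exists and is positive and all the $f_i\circ\gamma$ are differentiable. Put $x=\gamma(t)$. The space of directions $\Sigma_x$ is compact. So, along some sequence $t_j\downarrow t$, the directions of shortest paths from $x$ to $\gamma(t_j)$ converge to some $\xi\in\Sigma_x$. By the first variation formula, for $q\in Q_i\cap B(x,2)$,
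\[(f_i\circ\gamma)'(t)=-2|\gamma'|(t)\,\langle\log_xq,\xi\rangle_x,\]
where $\log_xq\in T_xM$ corresponds to a shortest path to $q$ making the least angle with $\xi$. By hinge comparison, the vectors $\log_xq$ are $c_n\eta$-separated.

There is a non-contracting map $\Sigma_x\to\mathbb S^{n-1}$ preserving the distance to $\xi$ \citep[Proposition 10.6.10]{BBI01}; for $n=1$ this is trivial. Its cone is a non-contracting, norm preserving map $T_xM\to\R^n$ whose first coordinate is $\langle.,\xi\rangle_x$. Suppose that $|\langle\log_xq,\xi\rangle_x|<\eta$ for all $q\in Q\cap B(x,2)$. The images of the vectors $\log_xq$ then form a $c_n\eta$-separated subset of $[-\eta,\eta]\times[-2,2]^{n-1}$, which has at most $C_n\eta^{1-n}$ points. This contradicts \eqref{eq:count} when $\eta$ is small enough in terms of $n$ and $V$. \qed

\subsection*{Proof of Lemma \ref{lem:examples}}

A minimizing map is clearly stationary. To prove \eqref{eq:jensen} we deform $u$ by a gradient flow, as \citet{Lav19} and \citet{LS20} do for other targets.

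Let $f$ be $\Lambda$-Lipschitz and $\alpha$-convex, and let $\Phi_t$ be the gradient flow of $-f$; see \citet{Pet07} and \citet[Chapter 16]{AKP24}. Its trajectories are $\Lambda$-Lipschitz, each $\Phi_t$ is $\exp(-\alpha t)$-Lipschitz, and for all $p,q\in M$ and almost every $t$,
\[\frac12\frac{\rm d}{{\rm d}t}d^2(\Phi_tp,q)\le f(q)-f(\Phi_tp)-\frac\alpha2d^2(\Phi_tp,q).\]
Integrating, we get for $t,a\ge0$,
\begin{multline*}
d^2(\Phi_{t+a}p,\Phi_tq)\le\exp(-2\alpha t)\Big(d^2(p,q)+2a\big(f(q)-f(p)\big)\\
+\Lambda^2a^2+|\alpha|a\big(d(p,q)+\Lambda a\big)^2\Big).
\end{multline*}
Let $0\le\phi\in C_c^\infty(\Omega)$ and $u_t(x)=\Phi_{t\phi(x)}(u(x))$. This is a Sobolev map, equal to $u$ outside the support of $\phi$. Apply the last inequality at two nearby points of a coordinate line and let them merge. Its final term is of third order and disappears. Summing over the coordinate directions gives
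\[|\nabla u_t|^2\le\exp(-2\alpha t\phi)\Big(|\nabla u|^2-2t\,\nabla\phi\cdot\nabla(f\circ u)+\Lambda^2t^2|\nabla\phi|^2\Big).\]
Integrate, use minimality, divide by $t$ and let $t\downarrow0$. We obtain $-\int\nabla\phi\cdot\nabla(f\circ u)\ge\alpha\int\phi|\nabla u|^2$, which is \eqref{eq:jensen}.

Now let $M$ be a closed Riemannian manifold and let $u$ be weakly harmonic. For smooth $f$ we have $\Delta(f\circ u)=\sum_j{\rm Hess}f(\partial_ju,\partial_ju)$ in the sense of distributions. An $\alpha$-convex function on $M$ is a uniform limit of smooth functions with Hessians at least $\alpha-{\rm o}(1)$ \citep{GW79}. Passing to the limit gives \eqref{eq:jensen}. \qed

\end{document}
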